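# Which distributions have explicit expectiles?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Formulas for the expectile function are known for only a few continuous distributions. We prove that this scarcity is unavoidable. Call a function explicit if it is built from algebraic operations, exponentials, integrals and special functions defined by linear differential equations. Consider a distribution function that is explicit, analytic and nonconstant on an interval around its mean. If its formula is nonsingular at the mean, or its density is holonomic, or its quantile function is explicit, then the corresponding part of the expectile function is explicit only when it is algebraic. We then treat all Pearson distributions with finite mean. Up to affine maps, exactly nineteen have closed-form expectiles, four of which appear to be new. Among those whose expectiles are not algebraic, only the exponential distribution and the inverse Gamma distribution with shape 2 can be handled with the Lambert W function. The Gaussian expectile function cannot be expressed even if solutions of arbitrary first-order algebraic differential equations and all Pearson quantile functions are allowed. All results concern formulas valid on an interval of levels.

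**Keywords:** Closed form, Differential Galois theory, Expectiles, Lambert function, Pearson distributions, Quantiles.

## 1 Introduction

Let $X$ be a nondegenerate random variable with distribution function $F$ and finite mean $m$. Its expectile $\xi_\tau$ of level $\tau\in(0,1)$, introduced by Newey and Powell (1987), minimizes an asymmetric squared loss. Put $A(x)=\mathbb E|X-x|$, so that $A'=2F-1$ wherever $F$ is continuous. Then $\xi_{1/2}=m$, and for $\tau\ne1/2$ the first-order condition reads

$$t(\xi_\tau)=\frac1{2\tau-1},\qquad\text{where } t(x)=\frac{A(x)}{x-m}.\tag{1}$$

Expectiles are widely studied as risk measures, being both elicitable and, for $\tau\ge1/2$, coherent (Bellini et al., 2014; Ziegel, 2016).

The function $t$ is usually easy to write down, but hard to invert. Koenker (1993), Zou (2014) and Bellini and Di Bernardino (2017) found some invertible cases. Daouia et al. (2024) compiled a much larger catalog, based on equations of degree at most four and on the Lambert function and its generalization. They observed that even a simple quantile function, such as that of the Weibull distribution, does not seem to yield a formula for expectiles. This leaves open whether the catalog is short because formulas have been missed or because they do not exist. Outside the catalog one uses iterative methods (Daouia et al., 2024; Ha et al., 2025).

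We answer this question in two stages. Theorem 2.1 shows that, under any one of three conditions met by the usual smooth parametric families, an explicit expectile function must be algebraic. The obstruction is the simple pole of $t$ at the mean. In particular, a distribution function that is analytic at its mean cannot be explicit together with both its quantile and expectile functions, unless all three are algebraic there. Theorems 3.1 and 3.2 then complete the catalog for the Pearson system, with and without the Lambert function. Theorem 3.3 shows that Gaussian expectiles escape a much larger class of formulas, which contains the Gaussian quantile function itself.

The closest earlier work is on solvability in finite terms. Ritt (1925) described the elementary functions with elementary inverses; see also Risch (1979). Rosenlicht (1969), Bronstein et al. (2008) and Kanel-Belov et al. (2019) proved that particular transcendental equations are unsolvable by quadratures or elementary functions, and Khovanskii (2014) developed monodromy obstructions. Freitag et al. (2026) study functions obtained from first-order equations. Our proofs use Liouville's idea of varying a constant of integration (see Ritt, 1948), Picard–Vessiot theory, and invariant differential forms in the manner of Ax (1971) and Blázquez-Sanz et al. (2021).

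Section 2 defines the classes of formulas and gives the general result. Section 3 deals with the Pearson system, and Section 4 discusses the scope of the results. Proofs are in Appendix A and supporting calculations in Appendix B.

## 2 Explicit expectile functions

### 2.1 Classes of formulas

A *tower over $y$* is a sequence $\mathbb C(y)=E_0\subset\dots\subset E_n$ of fields of meromorphic functions of $y$ on a disc, where $E_i$ is generated over $E_{i-1}$ by one function $v$ and its derivatives. We consider five kinds of steps.

- **(S1)** $v'\in E_{i-1}$ or $v'/v\in E_{i-1}$.
- **(S2)** $v$ solves a nonzero homogeneous linear differential equation with coefficients in $E_{i-1}$.
- **(S3)** $ve^v\in E_{i-1}$.
- **(S4)** $P(v,v')=0$ for a nonzero polynomial $P$ with coefficients in $E_{i-1}$.
- **(S5)** $G(v)\in E_{i-1}$, where $G$ is a branch of the distribution function of a Pearson distribution.

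A function on a real interval is *obtained by* given kinds of steps if every open subinterval contains a smaller one on which the function belongs to a tower made of such steps. It is

- in *closed form* if it is obtained by (S1);
- *explicit* if it is obtained by (S2);
- *W-explicit* if it is obtained by (S2) and (S3).

Closed forms may involve arbitrary constants, radicals, exponentials, logarithms, trigonometric functions and their inverses, and integrals. Step (S2) includes (S1). It also allows roots of polynomials of any degree, and Bessel, hypergeometric and similar functions of any previously constructed argument.

### 2.2 Explicit expectiles are algebraic

We say that $F$ is *regular at $m$* if it belongs to a finitely generated $\mathbb C$-algebra of germs holomorphic at $m$ that is stable under differentiation. These are the Noetherian functions of Gabrielov and Khovanskii (1998).

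Regular germs include the polynomials. They are stable under sums, products, primitives and exponentials, under logarithms and arbitrary powers of germs not vanishing at $m$, and under solving monic linear differential equations. In each case it suffices to adjoin finitely many generators to the algebra. Thus $F$ is regular at $m$ whenever it has a formula in which none of these operations is singular at $m$.

**Theorem 2.1.** *Suppose that $F$ is real-analytic, nonconstant and explicit on an open interval $I$ containing $m$, and that at least one of the following holds.*

*(a) $F$ is regular at $m$.*

*(b) The density is holonomic on $I$, that is, it solves a nonzero linear differential equation with polynomial coefficients.*

*(c) The quantile function is explicit on $F(I)$.*

*Let $J=\{\tau:\xi_\tau\in I\}$. The following are equivalent:*

*(i) $\tau\mapsto\xi_\tau$ is explicit on some nonempty open subinterval of $J$;*

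*(ii) $\tau\mapsto\xi_\tau$ is algebraic on $J$;*

*(iii) $F$ has an algebraic primitive on $I$.*

When $I$ carries all the mass, the theorem excludes formulas valid only for extreme levels as well. It then gives a test that can be read off the tails.

**Corollary 2.1.** *Under the conditions of Theorem 2.1, assume that $\mathbb P(X\in I)=1$ and that the expectile function is explicit on some open interval of levels. Let $b=\sup I$. There are $C>0$ and a rational $r>0$ such that, as $x\uparrow b$,*

$$1-F(x)\sim Cx^{-r}\ \text{ if } b=\infty,\qquad 1-F(x)\sim C(b-x)^r\ \text{ if } b<\infty.$$

*The left tail behaves similarly. In particular, the extreme value index is a nonzero rational number.*

**Example 2.1** (Classical families). The Gaussian, log-normal, logistic, Gumbel, Weibull, Fréchet, Gamma, inverse Gamma and skew-normal distributions satisfy (a) whenever their mean is finite. So do finite Gaussian mixtures. Each has a tail lighter than every power. None has an explicit expectile function on any interval of levels.

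**Example 2.2** (Burr distribution). Let $1-F(x)=(1+x^\alpha)^{-\beta}$ for $x>0$, with $\alpha\beta>1$. The expectile function is explicit if and only if $\alpha$ and $\beta$ are rational and one of $1/\alpha$ and $\beta-1/\alpha$ is an integer (Appendix B).

The next two examples show that the assumptions cannot be dropped.

**Example 2.3** (Sum of two logistic variables). For the sum of two independent standard logistic variables, $A(x)=x\coth(x/2)$, so that $\xi_\tau=\log(\tau/(1-\tau))$. Here $F$ is explicit and analytic on $\mathbb R$, but (a), (b) and (c) must all fail. Indeed, its formula has a removable singularity exactly at the mean.

**Example 2.4** (Singularity at the mean). For $c>1$, the convex function $A(x)=(1+|x|^c)^{1/c}$ defines a centered distribution. For $\tau>1/2$, its expectiles and quantiles are

$$\xi_\tau=\{(2\tau-1)^{-c}-1\}^{-1/c},\qquad q_\tau=\{(2\tau-1)^{-c/(c-1)}-1\}^{-1/c}.$$

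The case $c=2$ is the distribution of Koenker (1993), up to scale; compare Zou (2014). For irrational $c$, the distribution, quantile and expectile functions are all explicit and not algebraic, but $F$ is not analytic at the mean.

## 3 Expectiles in the Pearson system

Up to affine maps, including reflections, the Pearson distributions with finite mean are:

- the Gaussian, Beta$(\alpha,\beta)$ and Gamma$(\alpha)$ distributions;
- the inverse Gamma distributions with shape $\alpha>1$;
- the Fisher$(\nu_1,\nu_2)$ distributions with $\nu_2>2$;
- the Student distributions with $\nu>1$;
- the type IV distributions, with density proportional to $(1+x^2)^{-(\nu+1)/2}e^{b\arctan x}$, where $\nu>1$ and $b\neq0$.

Shape parameters and degrees of freedom are arbitrary positive reals. Fisher$(2,\nu_2)$ is the Pareto distribution with extreme value index $2/\nu_2$, up to an affine map.

### 3.1 Closed forms

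**Theorem 3.1.** *A Pearson distribution with finite mean has an explicit (respectively, closed-form) expectile function on some open interval of levels if and only if it appears in the second (respectively, third) column of Table 1. The property then holds on $(0,1)$. In particular, up to affine maps, exactly nineteen of these distributions have closed-form expectiles.*

| Family | Explicit | Closed form |
|---|---|---|
| Beta$(\alpha,\beta)$ | $\alpha,\beta$ rational, at least one an integer | $(1,1)$, $(2,1)$, $(3,1)$, $(2,2)$, $(\frac12,1)^*$, $(\frac13,1)^*$, up to order |
| Fisher$(\nu_1,\nu_2)$ | $\nu_1,\nu_2$ rational, at least one an even integer | $(2,\frac83)$, $(2,3)$, $(2,4)$, $(2,6)$, $(2,8)$, $(4,4)$, $(4,6)$, $(6,4)$, $(1,4)^*$, $(\frac23,4)^*$ |
| Student$(\nu)$ | $\nu$ an even integer | $\nu=2,4,6$ |
| All others | none | none |

**Table 1:** Pearson distributions with explicit expectiles. The four starred cases are absent from Daouia et al. (2024).

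**Example 3.1** (The four missing cases). For $N\in\{2,3\}$, let $r_\tau$ be the unique root in $(1,\infty)$ of

$$r^{N+1}-(N+1)r+N\,\frac{2\tau-1}{\tau}=0.$$

The expectiles of Beta$(1/N,1)$ and Fisher$(2/N,4)$ are $r_\tau^{-N}$ and $2N/(r_\tau^N-1)$, respectively. For instance, the Fisher$(1,4)$ distribution has

$$\xi_\tau=4\Big/\left\{4\cos^2\left(\frac13\arccos\frac{1-2\tau}{\tau}\right)-1\right\},\qquad\tau\ge\frac13.$$

For $\tau<1/3$, replace $\cos$ and $\arccos$ by their hyperbolic counterparts.

### 3.2 The Lambert function and beyond

Lambert formulas are known for the exponential distribution (Bellini and Di Bernardino, 2017) and for the inverse Gamma distribution with shape 2 (Daouia et al., 2024). The Pearson system contains no further cases.

**Theorem 3.2.** *Consider a Pearson distribution with finite mean that is not in the second column of Table 1. Its expectile function is W-explicit on some open interval of levels if and only if, up to an affine map, the distribution is exponential or inverse Gamma with shape 2.*

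For the chi-squared distribution with four degrees of freedom, Daouia et al. (2024) used the generalized Lambert function of Mező and Baricz (2017). Theorem 3.2 shows that the ordinary one would not have sufficed. Generalized Lambert functions and elliptic functions are covered by (S4), and Pearson quantile functions by (S5). Even these do not produce Gaussian expectiles.

**Theorem 3.3.** *The Gaussian expectile function is not obtained by steps (S1)–(S5) on any open interval of levels. For a Gamma distribution, or an inverse Gamma distribution with finite mean, the expectile function is so obtained on some open interval if and only if the shape parameter is an integer.*

## 4 Discussion

Under the conditions of Theorem 2.1, the search for an explicit expectile function reduces to checking whether $F$ has an algebraic primitive. A closed form then exists exactly when a finite Galois group is solvable. Within the Pearson system both questions are settled, and Theorem 3.3 shows that access to standard quantile functions does not yield a formula for Gaussian expectiles.

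The results do not exclude formulas at isolated levels, such as the one in Daouia et al. (2024) for the Pareto distribution with index $4/5$ at $\tau=2/3$. Nor do they concern infinite series or limits. We have not classified W-explicit expectile functions outside the Pearson system.

## Appendix A Proofs

### A.1 Preliminaries

We work in the algebraically closed field of convergent Puiseux series at a generic point $x_0$ of the interval under consideration. Let $D=\mathrm d/\mathrm dx$. Its constants are $\mathbb C$. For nonconstant $y$, put $D_y=(Dy)^{-1}D$ and $[y]=\overline{\mathbb C(y)}$, where a bar denotes algebraic closure.

A subfield containing $y$ is *differential* if it is stable under $D_y$; this does not depend on the choice of $y$ in it. Derivations are $\mathbb C$-linear and are extended to algebraic closures. *Free* means algebraically independent. By (1), a formula for the expectile function gives a tower over $t$ containing $x$. We replace all fields of a tower by their algebraic closures.

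We use four standard facts.

**(F1)** (van der Put and Singer, 2003, Chapter 1.) Let $P/L$ be a Picard–Vessiot extension with $L$ algebraically closed. Its Galois group $H$ is connected, of dimension $\operatorname{trdeg}P/L$, and the Galois correspondence holds. The Lie algebra of $H$ consists of the $L$-derivations of $P$ commuting with the given derivation, and it spans all $L$-derivations over $P$. If $N\supset L$ is differential, then $NP/N$ is Picard–Vessiot with group $\operatorname{Gal}(P/N\cap P)$.

Using a subnormal series of $H$, every (S2) step can therefore be enlarged and split into *basic steps*. These are Picard–Vessiot extensions whose group is $\mathbb G_a$, $\mathbb G_m$, or connected with simple Lie algebra. In the first two cases the extension is generated by an element whose derivative, respectively logarithmic derivative, lies in the base field.

**(F2)** A subfield stable under a derivation $\theta$ is linearly disjoint from $\ker\theta$ over their intersection.

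**(F3)** Let $E\subset E'$ be stable under $\theta$, with $E$ algebraically closed and $E'$ algebraic over the field generated by $E$ and $\ker\theta$. A finite system of polynomial differential equations and inequations over $E$ that has a solution in $E'$ has one in $E$.

Indeed, the solution and the required inverses lie in a ring $E[\kappa,1/p(\kappa),\gamma]$. Here $\kappa$ is a tuple of $\theta$-constants algebraically independent over $E$, and $\gamma$ has a monic minimal polynomial with invertible discriminant. Specializing $\kappa$ to integers where $p\ne0$ extends to a homomorphism into $E$ commuting with $\theta$.

**(F4)** On an algebraic curve over an algebraically closed field of characteristic zero, exact differentials have no residues, while $\mathrm dv/v$ has simple poles whose residues are the orders of $v$. Thus an exact differential with at most simple poles is zero. Moreover, $v_1$ and $v_2$ are constant if $\mathrm dv_1=c\,\mathrm dv_2/v_2$ with $c\ne0$, or if $\mathrm dv_1/v_1=c\,\mathrm dv_2/v_2$ with $c\notin\mathbb Q$.

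We assign to certain elements $v$ a *type*, and for a derivation $\theta$ we write

$$\theta\{v\}=\theta v\ \text{(additive)},\qquad \theta v/v\ \text{(multiplicative)},\qquad \theta v+\theta v/v\ \text{(Lambert)}.$$

In each case

$$\theta_1(\theta_2\{v\})-\theta_2(\theta_1\{v\})=[\theta_1,\theta_2]\{v\}.\tag{A1}$$

For two additive (multiplicative) elements, $v\ominus v_0$ denotes $v-v_0$ (respectively $v/v_0$), with the same type.

Let $K\ni x$ be an algebraically closed differential field. A *symmetry* of $K$ is a derivation $\partial$ that commutes with $D$, kills $x$, and whose kernel $k$ satisfies $\operatorname{trdeg}K/k=1$. A *generator* is an additive or multiplicative $w\in K$ with $\partial\{w\}=1$. By (A1), $D\{w\}\in k$. If $\partial y\neq0$, then $k\cap[y]=\mathbb C$.

### A.2 Auxiliary results

**Lemma A.1.** *Let $\partial$ be a symmetry of $K$ and let $y\in K$ satisfy $\partial y\ne0$. Let $L\ni y$ be an algebraically closed differential field, free from $K$ over $[y]$, and put $N=\overline{KL}$. Then $\varepsilon=\partial-(\partial y)D_y$ extends from $K$ to an $L$-derivation of $N$ commuting with $D_y$, and its kernel is $L$.*

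*Proof.* On $K$, the bracket $[\varepsilon,D_y]$ is a multiple of $D$ and kills $y$, so it vanishes. Also $\varepsilon$ kills $[y]$. The fields $K$ and $L$ are linearly disjoint over $[y]$, which gives the extension.

Put $\delta=D_y+\varepsilon/\partial y$. It equals $\partial/\partial y$ on $K$, so it kills $k$. The field $M=\ker\varepsilon$ is stable under $D_y$, and $\delta=D_y$ on $M$. By (F2), $M$ and $k$ are linearly disjoint over $\mathbb C$. Since $N$ is algebraic over $kL$, the field $M$ is algebraic over $L$. Hence $M=L$. ∎

**Lemma A.2.** *In the setting of Lemma A.1, let $L\subset L'$ be a basic step or an (S3) step such that $K$ is not free from $L'$ over $[y]$. Put $\delta=\partial/\partial y$, meaning $(\partial y)^{-1}\partial$.*

*(i) $\partial$ is not a linear combination of brackets of derivations of $K$ commuting with $D$.*

*(ii) If $w$ is a generator, there are $c\in\mathbb C^*$ and $v\in K\setminus[y]$, of Lambert type only if the step is (S3), such that*

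$$D_y\{v\}\in[y],\qquad \delta\{v\}=D_y\{v\}+c\,\delta\{w\}.\tag{A2}$$

*(iii) If this $v$ is not of Lambert type, there are a generator $w_0\in[y]$ with $w\ominus w_0\in k$, and an additive or multiplicative $z\in k$, such that $D\{z\}=-c\,D\{w_0\}$. The elements $z$ and $w_0$ are not both additive, and $c\notin\mathbb Q$ if both are multiplicative.*

If $x$ lies in a tower over $y$, then $K$ is not free from its last field, because $x\notin[y]$. We always apply the lemma to the first step at which freeness fails.

*Proof.* The fields $N$ and $L'$ are not free over $L$. We first find $v\in N\setminus L$, of one of the three types, with $D_y\{v\}\in L$. For an (S3) step, the adjoined element will do.

For a basic step $P/L$ with group $H$ and Lie algebra $\mathfrak h$, put $E=N\cap P$ and $H'=\operatorname{Gal}(P/E)$. By (F1), $H'$ is a proper connected subgroup. The restrictions of $\mathfrak h$ to $E$ span the $L$-derivations from $E$ to $NP$. Expand $\varepsilon|_E$ in a basis chosen among them. All these derivations commute with $D_y$, so the coefficients are constants. Hence $\varepsilon|_E=Y|_E$ for some $Y\in\mathfrak h$, and $Y(E)\subset N\cap P=E$.

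It follows that $Y$ normalizes the Lie algebra of $H'$, and so lies in the Lie algebra of the normalizer of $H'$. The fixed field of this normalizer is contained in $E$ and killed by $Y$. By Lemma A.1 it is $L$. Thus $H'$ is normal in $H$, hence trivial, and $P\subset N$. Likewise the fixed field of the centralizer of $Y$ is $L$, so $Y$ is a nonzero central element of $\mathfrak h$. Therefore $H$ is $\mathbb G_a$ or $\mathbb G_m$, and (F1) provides $v$.

(i) Every derivation $\partial_1$ of $K$ commuting with $D$ gives, as in Lemma A.1, an $L$-derivation $\varepsilon_1$ of $N$ commuting with $D_y$. The linear map $\partial_1\mapsto\varepsilon_1$ preserves brackets, since on $K$ the discrepancy is a multiple of $D$ killing $y$. By (A1), $\varepsilon_1\{v\}$ is a constant, and this constant is zero when $\partial_1$ is a bracket. But $c=\varepsilon\{v\}\ne0$ by Lemma A.1.

(ii) Apply (F3) to $K\subset N$ and the derivation $\varepsilon$. The equation $\varepsilon\{v\}=c$ has a solution in $K$, which we again call $v$. It is not in $[y]$. By (A1), $\varepsilon$ kills $D_y\{v\}$, so $D_y\{v\}\in K\cap L=[y]$. Dividing $\varepsilon\{v\}=c$ by $\partial y$ gives (A2).

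(iii) Put $B=D_y\{v\}$. Apply (F3) to $[y]\subset K$ and $\delta$, which equals $D_y$ on $[y]$. We get $v_0,w_0\in[y]$ with $\delta\{v_0\}=B+c\,\delta\{w_0\}$. For $z=v\ominus v_0$,

$$D_y\{z\}=-c\,D_y\{w_0\},\qquad \delta\{z\}=c\,\delta\{w\ominus w_0\}.$$

Suppose that both types are additive, or that both are multiplicative and $c\in\mathbb Q$. Then the first identity gives $z\in[y]$, hence $v\in[y]$, which is false. In the other cases, the second identity is an identity of differentials on a curve over $k$, and (F4) gives $z\in k$ and $w\ominus w_0\in k$. ∎

Suppose that $K$ is the algebraic closure of a differential field of meromorphic functions on an interval containing $m$. Then $K$ embeds in the Puiseux series at $m$. Write $\operatorname{ord}$ for the order in $x-m$. In this field, a derivative has no term in $(x-m)^{-1}$, and $Dv/v$ equals $(\operatorname{ord}v)/(x-m)$ plus terms of higher order. Comparing the two sides of $D\{z\}=-cD\{w_0\}$ shows that, in all cases of Lemma A.2(iii),

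$$\operatorname{ord}D\{w_0\}>-1.\tag{A3}$$

### A.3 Results of Section 2

*Proof of Theorem 2.1.* By (1), statements (ii) and (iii) both say that $t$ is algebraic, and they imply (i). Assume (i) and suppose that $t$ is not algebraic. Let $K$ be the algebraic closure of $\mathbb C(x,t,Dt,D^2t,\dots)$.

*Step 1: a symmetry of $K$.* Since $F$ is explicit, $t$ lies in a tower of basic steps over $x$. Let $k_1\subset K_1$ be the step at which $t$ first appears. If its Lie algebra were simple, some root vector would not kill $t$, because root vectors generate it. That vector is a symmetry of $K_1$ and a multiple of a bracket, contrary to Lemma A.2(i) with $y=t$.

The group is therefore $\mathbb G_a$ or $\mathbb G_m$, and $K_1$ has a symmetry $\partial$ with kernel $k_1$ and a generator. By Lemma A.2(iii) there is a generator in $[t]$, so $\partial t\in[t]$. Hence $\partial$ preserves $K$. By (F2), $K$ has transcendence degree one over $k=K\cap k_1$, so $\partial$ is a symmetry of $K$.

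Apply Lemma A.2(iii) again, now within $K$, and use (A3). We obtain a generator $w\in[t]$ with $\operatorname{ord}D\{w\}>-1$. Put

$$T=\partial t=\frac{Dt}{D\{w\}}\in[t].$$

Since $A(m)>0$, we have $\operatorname{ord}t=-1$ and $\operatorname{ord}Dt=-2$. Therefore

$$\operatorname{ord}D\{w\}>-1,\qquad\operatorname{ord}T<-1,\qquad T=\frac{\partial A}{x-m}.\tag{A4}$$

We show that each of (a), (b) and (c) contradicts (A4).

*Step 2: condition (a).* Let $R$ be a finitely generated, $D$-stable algebra of germs holomorphic at $m$ containing $F$. We may adjoin $A$ to it. Extend $\partial$ in any way to a derivation of the Puiseux series at $m$. The $R$-module generated by $\partial R$ is finitely generated, hence Noetherian. It contains $\partial(D^jA)=D^j(\partial A)$ for all $j$.

Thus $\partial A$ satisfies a *monic* linear differential equation with coefficients in $R$. Such an equation has a basis of solutions holomorphic at $m$. So $\partial A$ is holomorphic there, and $\operatorname{ord}T\ge-1$, a contradiction.

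*Step 3: condition (b).* The function $t$ is holonomic, and all the $\partial^jt$ satisfy the same linear equation over $\mathbb C(x)$. They therefore span a finite-dimensional complex vector space. On $[t]=[w]$, the derivation $\partial$ is $\mathrm d/\mathrm dw$ or $w\,\mathrm d/\mathrm dw$. Being algebraic in $w$, the function $t$ is then a polynomial in $w$ in the additive case, and a finite linear combination of rational powers of $w$ in the multiplicative case.

As $\operatorname{ord}t<0$, we get $\operatorname{ord}w<0$ in the first case and $\operatorname{ord}w\ne0$ in the second. In both cases $\operatorname{ord}D\{w\}\le-1$, a contradiction.

*Step 4: condition (c).* Put $u=DA=2F-1$. Then $x$ lies in a tower over $u$, and

$$u=t+gT,\qquad g=(x-m)D\{w\}\in k\setminus\{0\}.$$

If $\partial u=0$, then $\partial A$ is constant, contrary to (A4). So Lemma A.2(iii) applies with $y=u$. It gives a generator $w_1\in[u]$ with $\kappa=w_1\ominus w\in k$.

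If $\kappa\in\mathbb C$, then $[u]=[t]$ and $g\in k\cap[t]=\mathbb C$. This gives $\operatorname{ord}D\{w\}=-1$, contrary to (A4).

Otherwise, choose a derivation $\eta$ of $k$ with $\eta\{\kappa\}=1$, and extend it to $K$ by $\eta w=0$. Then $\eta$ kills $[t]$, and $\eta-\partial$ kills $w_1$, hence $u$. The equality $\eta u=\partial u$ reads $(\eta g)T=T+g\,\partial T$. Consequently

$$\rho=\frac{\partial T}{T}=\frac{\eta g-1}{g}\in[t]\cap k=\mathbb C.$$

It follows that $T-\rho t\in[t]\cap k=\mathbb C$, so $\operatorname{ord}T\ge-1$. This contradicts (A4). ∎

*Proof of Corollary 2.1.* By Theorem 2.1, $1-F$ is algebraic on $I$. It is positive and tends to zero at $b$. Take the leading term of its Puiseux expansion at $b$. ∎

### A.4 Results of Section 3

A Pearson density $f$ with finite mean satisfies $\mathbb E[(X-m)1_{\{X>x\}}]=\sigma(x)f(x)$ for a polynomial $\sigma$ of degree at most two. Hence

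$$t=2F-1+\frac{2\sigma f}{x-m},\qquad h:=Dt=-\frac{2\sigma f}{(x-m)^2},\qquad r:=\frac{Dh}{h}\in\mathbb C(x).\tag{A5}$$

Put $s=x^2/2$, $x$ and $1/x$ for the standard Gaussian, Gamma and inverse Gamma distributions, respectively, and $s=0$ for the other families. In every case $r\,\mathrm dx+\mathrm ds$ has at most simple poles, including at infinity. Moreover,

$$\frac{\mathrm dt}{\mathrm ds}\propto e^{-s}s^{-3/2}\ \ \text{(Gaussian)},\qquad\frac{\mathrm dt}{\mathrm ds}\propto \frac{e^{-s}s^{a}}{(s-a)^2}\ \ \text{(Gamma, inverse Gamma)},\tag{A6}$$

where $a=\alpha$ for the Gamma distribution and $a=\alpha-1$ for the inverse Gamma distribution.

**Lemma A.3.** *A transitive permutation group of degree at least 5 is not solvable if it contains both a permutation with exactly two cycles, of coprime lengths, and a nontrivial cycle with at least two fixed points.*

*Proof.* Let $\pi$ have cycles of coprime lengths $p$ and $q$. A block meeting both cycles is fixed by $\pi^p$ and $\pi^q$, hence by $\pi$, so it is the whole set. If no block of a block system meets both cycles, the block size divides $p$ and $q$. The group is therefore primitive.

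A solvable primitive group acts by affine maps on a finite vector space $V$ (Galois; see Dixon and Mortimer, 1996). Take a fixed point of the given cycle $g$ as origin. Then $g$ is linear, its fixed subspace $U\neq V$ has at least two elements, and $V\setminus U$ is a single orbit. This orbit lies in a coset of $(g-1)V$. Thus $|V|-|U|\le|V|/|U|$, which forces $|V|=4$. ∎

*Proof of Theorem 3.1.* Pearson densities are holonomic. By Theorem 2.1 and (A5), the expectile function is explicit exactly when $F$ is algebraic. The Gaussian, Gamma, inverse Gamma and type IV densities are not algebraic. The Beta, Fisher and Student distribution functions are, after an algebraic substitution, incomplete Beta functions with parameters $(\alpha,\beta)$, $(\nu_1/2,\nu_2/2)$ and $(1/2,\nu/2)$. Lemma B.1 then gives the second column.

An algebraic function is in closed form if and only if its monodromy group is solvable, and it is then expressible by radicals (Khovanskii, 2014). It remains to examine these groups.

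*Beta distributions.* By reflection, take $\beta=n$ to be an integer, with $n\le\alpha$ if $\alpha$ is also an integer. Write $\alpha=p/N$ in lowest terms. We have

$$\psi(x):=\frac{t(x)+1}2=\frac{\mathbb E(x-X)_+}{x-m}=\frac{x^{\alpha+1}P(x)}{x-m},\qquad\psi'(x)\propto\frac{x^\alpha(1-x)^n}{(x-m)^2},$$

where $P$ is a polynomial of degree $n-1$ with $P(m)\ne0$, and $\psi(1)=1$. Extracting $N$th roots is an (S1) step, so we must decide when the rational function $\psi^N$ has a closed-form inverse.

Its degree is $p+Nn$. It has two poles, $m$ and $\infty$, of coprime orders $N$ and $p+N(n-1)$. Its fiber over 1 consists of $x=1$, with multiplicity $n+1$, and of simple points. So the monodromy group contains a permutation with two cycles of coprime lengths, and an $(n+1)$-cycle with $p+(N-1)n-1$ fixed points.

If there is at most one such fixed point, then either $N=2$ and $p=n=1$, or $N=1$ and $n\le p\le2$. In both cases the degree is at most 4. By Lemma A.3, the group is therefore solvable exactly when $p+Nn\le4$. This gives the six listed cases.

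*Fisher distributions.* Write $X=(\nu_2/\nu_1)Y/(1-Y)$ with $Y\sim\mathrm{Beta}(\nu_1/2,\nu_2/2)$. We have

$$\frac Y{1-Y}-\frac y{1-y}=\frac{Y-y}{(1-Y)(1-y)},$$

and weighting the law of $Y$ by $1/(1-Y)$ gives Beta$(\nu_1/2,\nu_2/2-1)$. If $\zeta_\tau$ is the expectile of this last distribution, the first-order condition yields

$$\xi_\tau=\frac{\nu_2}{\nu_1}\,\frac{\zeta_\tau}{1-\zeta_\tau}.\tag{A7}$$

The six Beta cases give ten ordered pairs of parameters, and these give the ten listed cases.

*Student distributions.* Let $\nu=2n$, and rescale so that $f\propto(1+x^2)^{-n-1/2}$. For $n=1$ we have $t^2=1+x^{-2}$. For $n\ge2$, the function $2F-1$ is an odd polynomial in $x/\sqrt{1+x^2}$. By (A5), $t^2$ is thus a rational function of $y=x^2$.

Since $Dt\propto x^{-2}(1+x^2)^{-n+1/2}$, the poles of $t^2$ are $y=0$ and $y=-1$, of orders $1$ and $2n-3$. Its degree is therefore $2n-2$. Its fiber over 1 consists of $y=\infty$, with multiplicity $n$, and of $n-2$ simple points. Lemma A.3 excludes $n\ge4$, while for $n\le3$ the degree is at most 4. ∎

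**Lemma A.4.** *Consider the Gaussian distribution, or a Gamma or inverse Gamma distribution with non-integer shape. Neither $R'=rR$ nor $R'+rR=1$ has a nonzero solution algebraic in $x$, over any field of constants containing $\mathbb C$. Consequently $x,h,t$ are algebraically independent.*

*Proof.* By (F3), we may take the field of constants to be $\mathbb C$. The first equation is excluded by (F4), since $r\,\mathrm dx$ has a multiple pole. An algebraic solution of the second is therefore unique, hence rational. It gives $t=Rh+\text{const}$, so by (A5) $F=Sf+\text{const}$ with $S$ rational.

In the Gaussian case $S'-xS=1$. Then $S$ has no finite pole, and no polynomial is a solution. In the other cases, passing to the variable $s$ gives a rational solution of $S'+((\alpha-1)/s-1)S=1$. It has no pole at finite $s\ne0$. As $\alpha\notin\mathbb Z$, it has order exactly 1 at $s=0$. So it is a nonconstant polynomial, which is impossible by comparing degrees.

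Finally, $h$ is transcendental over $\mathbb C(x)$. If $t$ were algebraic over $\mathbb C(x,h)$, the computation in Case B below would give an algebraic solution of $R'+rR=1$. ∎

*Proof of Theorem 3.2.* For the two exceptional distributions, (A6) holds with $a=1$. Thus $t$ is an affine function of $e^{-s}/(s-1)$, which is inverted by an (S3) step.

Conversely, let $t$ be non-algebraic and put $K=\overline{\mathbb C(x,h,t)}$. There are two cases.

*Case A:* $t\notin\overline{\mathbb C(x,h)}$. The partial derivative with respect to $t$ is a symmetry $\partial$, with kernel $k=\overline{\mathbb C(x,h)}$ and additive generator $w=t$.

*Case B:* $t\in\overline{\mathbb C(x,h)}$. Then $h$ is transcendental over $\mathbb C(x)$, and $\partial x=0$, $\partial h=h$ define a symmetry with kernel $k=[x]$. Since $D(\partial t-t)=0$, we have $\partial t=t-t_0$ for a constant $t_0$. So $w=t-t_0$ is a multiplicative generator. The element $R=w/h$ lies in $k$ and solves $R'+rR=1$. It is the only algebraic solution, hence it is rational.

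Suppose that $x$ lies in a tower over $t$ made of (S2) and (S3) steps, and take $v$ from Lemma A.2(ii) with $y=t$. If $v$ is not of Lambert type, Lemma A.2(iii) gives $w\ominus w_0\in k\cap[t]=\mathbb C$, so (A3) holds for $w$. This is false, since $\operatorname{ord}D\{w\}$ is $-2$ in Case A and $-1$ in Case B.

So $v$ is of Lambert type. The right-hand side of the identity in (A2) lies in $[t]$. By (F3), there is $v_0\in[t]$ with $\delta\{v_0\}=\delta\{v\}$. By (F4), both $v-v_0$ and $v/v_0$ lie in $k$. Since $v\ne v_0$, this gives $v_0\in k$ and $v\in k$. Now (A2) becomes

$$Dv+Dv/v=-c\,D\{w\},\qquad v\in k\setminus\mathbb C.\tag{A8}$$

In Case A, the right-hand side has order $-2$ at $m$ and no term in $(x-m)^{-1}$. Its order forces $\operatorname{ord}v<0$. The left-hand side then has such a term, a contradiction.

In Case B, $v$ is algebraic in $x$ and $w=Rh$. By (A8), $\mathrm d(v-cs)$ has at most simple poles, so $v=cs+\text{const}$ by (F4). Thus $s\ne0$. The Gaussian distribution is excluded by Lemma A.4, so the distribution is Gamma or inverse Gamma.

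Returning to (A8), we find that $we^s$ is a constant multiple of a power of a linear function of $s$. It has a simple pole at $s=a$, so $w\propto e^{-s}/(s-a)$. Therefore

$$\frac{\mathrm dt}{\mathrm ds}\propto\frac{e^{-s}(s-a+1)}{(s-a)^2},$$

and comparison with (A6) gives $a=1$. ∎

*Proof of Theorem 3.3.* For integer shape, $t-t_0=R(x)h$ with $t_0$ constant and $R$ rational. Then $D_tx=R(x)/(t-t_0)$, which is an (S4) step.

In the other cases, $x,h,t$ are algebraically independent by Lemma A.4. Put $K=\overline{\mathbb C(x,h,t)}$, and suppose that $x$ lies in a tower over $t$. Let $L\subset L'$ be the first step at which $K$ ceases to be free over $[t]$, and put $N=\overline{KL}$. Then $(x,h)$ is a transcendence basis of $N/L$.

*Step 1: linear steps.* The derivations $\partial=\partial/\partial t$ and $\partial_1=h\,\partial/\partial h+t\,\partial/\partial t$ of $K$ commute with $D$, and $[\partial,\partial_1]=\partial$. Since $\partial$ is a symmetry, Lemma A.2(i) shows that $L\subset L'$ is not a basic step.

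*Step 2: first-order steps.* On differentials relative to $L$ or $L'$, let $D_t$ act by $D_t(p\,\mathrm dq)=(D_tp)\,\mathrm dq+p\,\mathrm d(D_tq)$. Call a form *invariant* if it is killed by $D_t$. Linearly dependent invariant forms are dependent over $\mathbb C$, as one sees by differentiating a shortest normalized relation. Since $D_tx=1/h$ and $D_th=r$, the forms

$$\omega_1=\mathrm dh/h-r\,\mathrm dx,\qquad\omega_2=h\,\mathrm dx+t\,\omega_1$$

are invariant. They are a basis of the differentials of $N/L$.

We claim that $N\subset L'$. Otherwise $NL'$ has transcendence degree exactly one over $L'$. Relative to $L'$ we then have $c_1\omega_1+c_2\omega_2=0$, with constants $c_1,c_2$ not both zero. Here $\mathrm dx\ne0$, since otherwise $\mathrm dh=0$ as well. So $h$ is an algebraic function of $x$ over $L'$. If $c_2=0$, then $h$ solves $R'=rR$. If $c_2\ne0$, then $(t+c_1/c_2)/h$ solves $R'+rR=1$. Both contradict Lemma A.4.

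Hence $\operatorname{trdeg}L'/L\ge2$, which excludes (S3) and (S4).

*Step 3: quantile steps.* We are left with $G(v)=e\in L$. Put $g=G'(v)$ and $r_G=G''/G'$, a rational function. Then $L'=\overline{L(v,g)}=N$.

Replacing $v$ by $v^2/2$ or $1/v$ reduces the Gaussian and inverse Gamma cases for $G$ to the Gamma case. So either $G$ is a Gamma distribution function with shape $\beta>0$, or $r_G(v)\,\mathrm dv$ has at most simple poles.

Since $D_tv=D_te/g$, the forms

$$\widetilde\omega_1=\mathrm dg/g-r_G(v)\,\mathrm dv,\qquad\widetilde\omega_2=g\,\mathrm dv+e\,\widetilde\omega_1$$

are another invariant basis of the differentials of $N/L$. They are therefore constant linear combinations of $\omega_1$ and $\omega_2$. Both pairs satisfy $\mathrm d\omega_1=0$ and $\mathrm d\omega_2=\omega_1\wedge\omega_2$. This forces

$$\widetilde\omega_1=\omega_1,\qquad\widetilde\omega_2=c\,\omega_2+c'\omega_1,\qquad c\ne0.$$

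If $v$ and $x$ were algebraically independent over $L$, the first identity would make $h/g$ an algebraic solution of $R'=rR$ over $\overline{L(v)}$. So $v$ is algebraic over $L(x)$, and $\mathrm dv=\lambda\,\mathrm dx$ with $\lambda\in\overline{L(x)}$.

The second identity reads $(g\lambda-ch)\,\mathrm dx=(ct+c'-e)\,\omega_1$. As $\mathrm dx$ and $\omega_1$ are independent, $\lambda=ch/g$. The first identity now becomes

$$r_G(v)\,\mathrm dv+\mathrm d\lambda/\lambda=r\,\mathrm dx,$$

an identity on a curve over $L$.

The right-hand side has a multiple pole, so $G$ is a Gamma distribution function and $r_G(v)=(\beta-1)/v-1$. Then $\mathrm d(v-s)$ has at most simple poles, and $v=s+C$ with $C\in L$. We obtain

$$\frac{\beta-1}{s+C}=\frac{\mathrm d}{\mathrm ds}\log\left(e^s\frac{\mathrm dt}{\mathrm ds}\right).$$

By (A6), the right-hand side is $-3/(2s)$ in the Gaussian case, which gives $\beta=-1/2$. This is impossible. In the other cases it is $a/s-2/(s-a)$ with $a>0$, which has two poles. This is impossible too. ∎

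## Appendix B Calculations for the examples

The following criterion is a form of Chebyshev's theorem on binomial integrals.

**Lemma B.1.** *For $a,b>0$, the function $B_x(a,b)=\int_0^xy^{a-1}(1-y)^{b-1}\,\mathrm dy$ is algebraic if and only if $a$ and $b$ are rational and at least one is an integer.*

*Proof.* Sufficiency follows by termwise integration. Conversely, the integrand $j$ must be algebraic, so $a$ and $b$ are rational. Suppose that neither is an integer.

Taking a trace gives a primitive in $\mathbb C(x,j)$. Expanding it in powers of $j$ over $\mathbb C(x)$ gives a primitive $Rj$ with $R$ rational. Its expansions at 0 and at 1 involve only non-integer exponents, so they have no constant term. Hence $Rj=\int_0^xj=-\int_x^1j$. This gives $\int_0^1j=0$, which is absurd. ∎

**Burr distribution (Example 2.2).** Condition (a) holds. The function $F$ is algebraic exactly when $\alpha$ and $\beta$ are rational. With $y=1/(1+x^\alpha)$,

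$$\int_x^\infty(1-F)=\alpha^{-1}B_y(\beta-1/\alpha,\,1/\alpha).$$

Apply Lemma B.1 and Theorem 2.1.

**Sum of two logistic variables (Example 2.3).** Let $\Lambda$ be the logistic distribution function. By symmetry, the sum has the same law as the difference, so

$$A(x)=\int_{\mathbb R}\big\{\Lambda(y)(1-\Lambda(y+x))+\Lambda(y+x)(1-\Lambda(y))\big\}\,\mathrm dy=\frac{x}{e^x-1}+\frac{xe^x}{e^x-1}=x\coth\frac x2.$$

**The four missing cases (Example 3.1).** For Beta$(1/N,1)$ and $x=r^{-N}$, the function $\psi$ in the proof of Theorem 3.1 equals $N/((N+1)r-r^{N+1})$. Equation (1) says that $\psi=\tau/(2\tau-1)$, which is the stated polynomial equation. The Fisher expectiles follow from (A7). For $N=2$, the substitution $r=2\cos\theta$ gives $\cos3\theta=(1-2\tau)/\tau$.
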